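# The Complexity of Mixed-Precision Floating-Point Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-precision training stores each tensor in high or low precision, and this choice trades memory for accuracy. Lee, Sharma, and Aiken (2023) proved that finding the best choice is NP-hard and conjectured that it is harder still. We determine its complexity. The problem is NP-complete when the network is written out and the number of training steps is unary. It is PSPACE-complete when either the number of steps or the repetition counts of network blocks are binary. It is NEXP-complete when both are, and then it is unconditionally outside NP. All four lower bounds hold for ReLU networks of constant width, one training example, and fixed 8-bit and 16-bit formats. They also hold with a nearly maximal gap: it is just as hard to tell whether almost everything or almost nothing can be stored in low precision without the accuracy falling from 1 to 0. Finally, we give an exact algorithm whose running time is polynomial in the depth, and matching lower bounds under the Exponential Time Hypothesis.

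## 1 Introduction

Storing weights, activations, and gradients in short floating-point formats reduces the memory needed to train a neural network (Micikevicius et al., 2018; Sun et al., 2019). Some tensors tolerate this better than others, so one must decide which to keep in high precision. Lee et al. (2023) formalized this decision as the *memory-accuracy tradeoff problem*: maximize the accuracy after training, given that a prescribed fraction of all tensor elements must be in low precision. Their Theorem 3.2 shows that the problem is NP-hard, by a reduction from knapsack.

That theorem leaves three questions open. First, the reduction turns knapsack weights into tensor sizes, so it is polynomial only if tensors may be exponentially larger than their descriptions. Its formats also depend on the instance. Is the problem hard for small tensors and the formats used in practice? Second, knapsack is easy to approximate. Is the same true here? Third, the reduction uses one gradient step, and the authors conjecture in their Appendix A that the full problem, with many epochs and general rounding, is more intractable than NP-hardness indicates. Is it?

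In this paper, we answer all three questions. The main idea is to view mixed-precision training as a nondeterministic computation. The layers are the cells of a machine, a training step is a sweep over these cells, and the precision assignment supplies the nondeterministic guess.

Our contributions are as follows:

- We prove that the problem is complete for NP, PSPACE, or NEXP, according to how the depth and the number of steps are written (Theorem 3.4). Constant width, one example, and the formats in the experiments of Lee et al. suffice.
- We prove that the memory saving attainable at full accuracy cannot be approximated within $N^{1-\varepsilon}$ unless P = NP, where $N$ is the number of tensor elements. This holds even for one gradient step. Every constant factor remains hard when raising precision is promised never to hurt (Theorem 3.5).
- We give an exact algorithm that is exponential only in the width times the number of forward passes. Under the Exponential Time Hypothesis, its dependence on neither factor can be made subexponential (Theorems 4.1 and 4.2).

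We review related work in §2, state the hardness results in §3, present the algorithm in §4, and discuss limitations in §5. Complete proofs are in the appendices.

## 2 Related Work

**Precision assignment.** The theorem of Lee et al. (2023) is the strongest previous result we know for their problem. Fang et al. (2026) prove NP-hardness of bit-width allocation for early-exit transformers. That problem concerns inference, whereas here the objective depends on an entire training run.

**Complexity of discrete training.** Doron-Arad (2025) shows that optimizing deep networks over finite parameter sets is outside NP under standard assumptions. Ganian et al. (2026) study the parameterized complexity of training quantized networks. These works search over weights. In our problem gradient descent determines the weights, and only the precisions are chosen.

**Gradient descent as computation.** Chatziafratis et al. (2019) show that online gradient descent can encode polynomial-space computations, and Welper (2020) simulates Turing machines by gradient descent on an extended network. Abbe and Sandon (2020) emulate learning algorithms by SGD on networks of polynomial size. We borrow three ideas from them: storing bits in weights, shielding a circuit from backpropagation, and using the circuit to control which bits are updated. Our simulation must also work at constant width, with one example, and under every precision assignment.

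**Floating-point gradients.** Park et al. (2026) construct floating-point networks with prescribed values and prescribed gradients, by adding a part with zero gradient to a part with zero value. Lemma A.2 is a Boolean analogue in which all signals are small integers. We also exploit the known fact that rounding to nearest erases small weight updates (Zamirai et al., 2020).

**Succinct problems.** Periodic or compressed inputs often raise the complexity of a problem (Orlin, 1981; Papadimitriou and Yannakakis, 1986). Our reductions use computation tableaux (Cook, 1971), and our algorithm uses a form of crossing sequences (Hennie, 1965).

## 3 Problem

We fix the training model (§3.1), define the problem and its encodings (§3.2), and then state its complexity (§3.3).

### 3.1 Background: Training under a Precision Assignment

We follow the model of Lee et al. (2023). A network is a chain $f_1,\dots,f_n$ of operators, followed by a loss $f_{n+1}$. Our operators are dense layers $v\mapsto\theta v$, bias layers $v\mapsto v+\theta$, and ReLU. The loss is $\frac12\|v-y\|^2$. This restriction strengthens the lower bounds. The upper bounds extend to any operators whose rounded results are computable in polynomial time.

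The set $\mathsf{TS}$ consists of the *forward* tensors $v_i,\theta_i$ and the *backward* tensors $dv_i,d\theta_i$. Here $v_i$ is the input of $f_i$, and $v_{n+2}$ is the loss value. We write $\mathrm{size}(\cdot)$ for the number of elements and set $N=\mathrm{size}(\mathsf{TS})$. The *width* is $w=\max_i\mathrm{size}(v_i)$.

**Training.** A *precision assignment* $\pi$ marks each tensor as high or low, and $\pi_{\mathsf{hi}}$ marks all of them high. A training step runs backpropagation on one input-output pair. Each operator is evaluated exactly, and each tensor is rounded to its assigned format. All parameters are trained. Their master copies are stored in fp32 and updated by
$$\theta_i\leftarrow \mathrm{rnd}_{\mathsf{fp32}}(\theta_i-\eta\,\widehat{d\theta}_i),$$
where a hat denotes a rounded value. Rounding is to the nearest finite number, with any fixed standard rule for ties.

**Formats.** We fix a high and a low format for forward tensors, and likewise for backward tensors. They are not part of the input. We assume the following throughout.

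**Condition 3.1.**

1. Both forward formats contain the integers in $[-8,8]$, the multiples of $1/4$ in $[-4,4]$, and $2^{-j}$ for $0\le j\le13$.
2. Both backward formats contain $0$ and $\pm2^j$ for $|j|\le13$.
3. For some integer $1\le\mu\le13$, both high formats contain $\pm(1+2^{-\mu})$, and both low formats round these numbers to $\pm1$.

The format $\mathsf{fp}(e,m,b)$ consists of the numbers $\pm k2^{j-m}$ for integers $0\le k<2^{m+1}$ and $2-2^{e-1}-b\le j\le2^{e-1}-b$. Reserving the top exponent would not affect our results. Following Sun et al. (2019), Lee et al. use $\mathsf{fp}(6,9,0)$ as the high format, and $\mathsf{fp}(4,3,4)$ and $\mathsf{fp}(5,2,0)$ as the low forward and backward formats. These satisfy Condition 3.1 with $\mu=5$. So do FP16/FP32 with $\mu=12$ and BF16/FP32 with $\mu=9$.

### 3.2 The Tradeoff Problem and Its Encodings

An *instance* consists of a network with initial parameters, a learning rate $\eta$, a number $T$ of steps, a list of training pairs used cyclically, and a list of $T'$ test pairs. Let $\mathrm{ratio}(\pi)$ be the fraction of the $N$ elements that lie in low tensors. Let $\mathrm{acc}(\pi)$ be one minus the mean test loss after training, all computed under $\pi$. The reduction of Lee et al. also measures accuracy by negative loss.

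**Problem 3.2 (Memory-accuracy tradeoff).** Given an instance and rationals $r,a$, decide whether some $\pi$ has $\mathrm{ratio}(\pi)\ge r$ and $\mathrm{acc}(\pi)\ge a$.

The number $T$ may be unary or binary. A network is *listed* if every layer is written out with its initial parameters. It is *compressed* if it is a list of such listed blocks, each with a repetition count in binary. Copies of a block start with equal parameters, but are trained and assigned precisions separately.

Our lower bounds hold for the following weaker task.

**Problem 3.3 (Tradeoff with gap $\delta\le1/2$).** An instance is promised to satisfy $\mathrm{acc}(\pi_{\mathsf{hi}})=1$ and $\mathrm{acc}(\pi)\in\{0,1\}$ for all $\pi$. Distinguish two cases:

- **Yes:** some $\pi$ with $\mathrm{ratio}(\pi)\ge1-\delta$ has $\mathrm{acc}(\pi)=1$.
- **No:** every $\pi$ with $\mathrm{ratio}(\pi)\ge\delta$ has $\mathrm{acc}(\pi)=0$.

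Taking $r=1/2$ and $a=1$ reduces Problem 3.3 to Problem 3.2.

### 3.3 Complexity of the Problem

All reductions are deterministic polynomial-time many-one reductions.

**Theorem 3.4.** *Problem 3.2 is complete for the following classes.*

| | $T$ unary | $T$ binary |
|---|---|---|
| **Listed network** | NP | PSPACE |
| **Compressed network** | PSPACE | NEXP |

*Moreover, there is an absolute constant $w_0$ such that, for every fixed $\varepsilon\in(0,1/2)$, each lower bound holds for Problem 3.3 with $\delta=N^{\varepsilon-1}$, width at most $w_0$, and one pair serving as both training and test data.*

*Proof sketch.* We arrange for almost all signals to be representable in low precision, so that they do not depend on $\pi$. The exceptions are *probes*, which create $1+2^{-\mu}$ and report whether it survived rounding. Most weights are large enough that their updates are rounded away. Certain biases operate at a smaller scale and act as writable memory. A forward pass carries a message through this memory, and the backward pass writes the new contents. The resulting machine can guess a computation tableau from its probes and verify it. One long probe contains almost all tensor elements and forces acceptance when it is entirely high, which creates the gap. The lower bounds are proved in Appendix A and the upper bounds in Appendix B. ∎

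In the hard instances, $\mathrm{acc}(\pi)$ is 1 if the trained model outputs the label exactly, and 0 otherwise. The output does not depend on the assignment used at test time, so the hardness comes entirely from training.

The theorem settles the conjecture of Lee et al. for each of these encodings. Since NP $\ne$ NEXP by the nondeterministic time hierarchy (Seiferas et al., 1978), the most general version is **not in NP, unconditionally**. With a listed network, a binary step count already gives PSPACE-completeness. With everything written out, the problem is no harder than NP.

If the width may grow, one step suffices. Call an instance *monotone* if changing a tensor from low to high never decreases the accuracy.

**Theorem 3.5.** *For listed networks, one training and test pair, and $T=1$, Problem 3.3 is NP-hard*

1. *with $\delta=N^{\varepsilon-1}$, for every fixed $\varepsilon\in(0,1/2)$;*
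2. *on monotone instances, for every fixed $\delta\in(0,1/2)$.*

*Proof sketch.* One gradient step records the results of all probes in memory, and the trained network applies an arbitrary circuit to these bits. We use circuits for satisfiability and for hypergraph vertex cover. See Appendix A.2. ∎

Consider the assignments that are as accurate as $\pi_{\mathsf{hi}}$. Applying part 1 with $\varepsilon/2$ shows that, unless P = NP, neither their largest number of low elements nor their smallest number of high elements can be approximated within $N^{1-\varepsilon}$ in polynomial time.

## 4 Algorithm

Exhaustive search tries $2^{O(n)}$ assignments. For deep, narrow networks and short runs we can do better, because the two sides of a layer boundary interact only through the values that cross it.

**Theorem 4.1.** *Given a listed instance $I$ and $r\in[0,1]$, an assignment maximizing $\mathrm{acc}(\pi)$ subject to $\mathrm{ratio}(\pi)\ge r$ can be found in time $2^{O(w(T+T'))}\,\mathrm{poly}(|I|)$.*

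*Proof sketch.* We run dynamic programming along the network. A state records all values crossing one boundary during the whole run. See Appendix B. ∎

In particular, at constant width the problem is in P for logarithmically many steps and test pairs. The next theorem limits possible improvements to both this algorithm and exhaustive search.

**Theorem 4.2.** *Assume the Exponential Time Hypothesis (ETH). For listed networks with one training and test pair, Problem 3.2 cannot be solved*

1. *in time $2^{o(n+w)}\,\mathrm{poly}(|I|)$, even when $T=1$;*
2. *in time $2^{o(T)}\,\mathrm{poly}(|I|)$, even when $w\le w_0$.*

## 5 Limitations and Future Work

These are worst-case results. The hard instances have designed initial weights, a small learning rate, and long runs of ReLU layers, so they do not conflict with the empirical success of the heuristic of Lee et al. We have not optimized $w_0$. The construction needs rounding to nearest in the master copy, and the complexity under stochastic rounding or random initialization remains open. It would also be useful to find a condition stronger than monotonicity that permits approximation.

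## Appendix A. Problem: Deferred Proofs

All instances below use $\eta=2^{-26}$ and the single pair $x=0$, $y=(1,1)$.

### A.1 Building Blocks

We describe networks by *skeletons*, which are chains of four kinds of stages. A skeleton vector $v$ is carried in the actual network as $(v,v)$, and the same holds for gradients. The stages are realized as follows.

- **Linear stage** $v\mapsto Av$, with entries of $A$ in $\{0,\frac12,\pm1,\pm2\}$. Use a dense layer with weight
$$\begin{pmatrix}A/2+B&A/2-B\\A/2-B&A/2+B\end{pmatrix},\qquad B_{ij}=\begin{cases}6&\text{if }|A_{ij}|=2,\\3&\text{otherwise.}\end{cases}$$
- **Shift** $v\mapsto v+s$, with $s\in\{-2,\dots,2\}^d$. Use a bias layer with all entries $4$, followed by one with bias $(s-4,s-4)$.
- **ReLU.** Use a ReLU layer.
- **Memory** $v\mapsto v+m$, with *content* $m\in\{0,1\}^d$. Use 13 linear stages $I/2$, a bias layer with bias $2^{-13}(m,m)$, and 13 linear stages $2I$.

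Each complete skeleton will have a scalar output $o\in\{0,1,2\}$. The loss is then $(o-1)^2$, and the gradient entering the skeleton is $o-1$. Both are exact under every assignment.

**Lemma A.1.** *Suppose a stage receives the rounded input $v$ and the rounded gradient $g$. Under every assignment, the following hold.*

1. *A linear stage computes $Av$ and $A^\top g$ before rounding. Its parameters are unchanged if $\|v\|_\infty\|g\|_\infty\le4$.*
2. *A shift with $v\in\{-4,\dots,4\}^d$ outputs $v+s$, and passes $g$ back subject only to rounding. Its parameters are unchanged if $\|g\|_\infty\le2$.*
3. *A memory with $v,v+m\in\{0,1\}^d$ outputs $v+m$. If also $m-g\in\{0,1\}^d$, it returns $g$, its content becomes $m-g$, and its other parameters are unchanged.*

*Proof.* (1) Each weight has absolute value in $\{2.5,2.75,3,3.25,3.5,5,7\}$, so it is exact in both forward formats. The terms involving $B$ cancel on $(v,v)$ and on $(g,g)$.

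Each weight gradient has magnitude at most 4. This remains true after rounding, because rounding is monotone and $\pm4$ are representable. The update therefore has magnitude at most $2^{-24}$. The fp32 numbers of magnitude at least 2 are at least $2^{-22}$ apart, so the update is erased.

(2) The biases and forward values are integers in $[-8,8]$. Each bias has magnitude at least 2, and its update has magnitude at most $2^{-25}$. The fp32 numbers of magnitude at least 1 are at least $2^{-23}$ apart, so the update is erased.

(3) Here $g\in\{0,\pm1\}^d$. At each internal boundary, for some $0\le j\le13$, the forward value is $2^{-j}v$ or $2^{-j}(v+m)$, and the gradient is $2^jg$. All are representable. In each linear stage, the product of the input norm and the incoming gradient norm is at most 2, so part 1 applies. Each half of the middle bias becomes
$$2^{-13}m-2^{-26}\cdot2^{13}g=2^{-13}(m-g).\qquad\blacksquare$$

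The next lemma lets us prescribe values and gradients independently.

**Lemma A.2 (Tables).** *Let $F:\{0,1\}^d\to\{0,1,2\}^{d'}$ and $J:\{0,1\}^d\to\{0,\pm1\}^{d'\times d}$, where each column of each $J(u)$ has at most one nonzero entry. There is a skeleton that, under every assignment, on input $u\in\{0,1\}^d$ and gradient $g\in\{0,\pm1\}^{d'}$, outputs $F(u)$, returns $J(u)^\top g$, and keeps its parameters unchanged.*

*Let $Q$ be the set of positions where $J$ is not identically zero. Given $Q$ and a Boolean circuit of size $h$ for $F$ and the entries in $Q$, the skeleton can be built in polynomial time, with length and width $O(d+d'+|Q|+h)$.*

*Proof.* We maintain a growing vector of *wires* with values in $\{0,1,2\}$, starting with $u$. A *gate* appends a wire $\mathrm{ReLU}(\ell+s)$, where $\ell$ is a linear form in the existing wires. It has four stages: append $\ell$; shift the new wire by $s$ and the old wires by $1$; apply ReLU; shift the old wires by $-1$. The old wires thus pass through with derivative 1.

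We first argue in exact arithmetic. The gates
$$\mathrm{NOT}(a)=\mathrm{ReLU}(1-2a),\qquad\mathrm{NOR}(a,b)=\mathrm{ReLU}(1-2a-2b)$$
can compute any Boolean function of $u$. A *sealed copy* of a Boolean wire is obtained by applying two fresh NOT gates. Exactly one of these is inactive, so no gradient passes from the copy to the original.

For $(i,j)\in Q$ and $s=\pm1$, compute the bit $\chi_{ijs}=[J_{ij}(u)=s]$. Using three sealed copies of it, append
$$t_{ijs}=\mathrm{ReLU}(u_j+\chi_{ijs}+\chi_{ijs}+\chi_{ijs}-2).$$
This gate is active exactly when $\chi_{ijs}=1$, and its value is $\chi_{ijs}+(\chi_{ijs}\wedge u_j)$. Finish with a linear stage whose $i$-th output is
$$[F_i(u)\ge1]+[F_i(u)\ge2]+\sum_{j:(i,j)\in Q}\ \sum_{s=\pm1}s\,\bigl(t_{ijs}-\chi_{ijs}-(\chi_{ijs}\wedge u_j)\bigr).$$
Every occurrence of a Boolean term here is a separate sealed copy. The sum vanishes, so the output is $F_i(u)$. Gradient reaches $u_j$ only through the gates $t_{ijs}$, and totals $\sum_{i,s}s\chi_{ijs}g_i=(J(u)^\top g)_j$.

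It remains to check rounding. Each $t_{ijs}$ and each sealed copy has one consumer, and receives a gradient in $\{0,\pm1\}$. The middle wire of a seal receives $0$ or $\pm2$, and the other Boolean gates receive $0$. By the column condition, each $u_j$ receives at most one nonzero contribution. Hence all backward entries, including partial sums, lie in $\{0,\pm1,\pm2\}$.

In the forward pass, inputs of linear stages lie in $\{0,1,2\}$, and inputs of shifts are integers in $[-4,4]$. No ReLU is evaluated at $0$. Thus rounding changes no activation or activation gradient, and Lemma A.1 keeps the parameters fixed. Counting gates gives the size bound. ∎

Only the following component depends on the assignment.

**Lemma A.3 (Probes).** *For $1\le j\le d$ and $P\ge0$, there is a skeleton of width $d+3$ and length $P+O(1)$, with nonempty sets $X$ and $Y$ of internal forward and backward tensors, that behaves as follows. Let $\alpha=[\text{all of }X\text{ is high}]$ and $\beta=[\text{all of }Y\text{ is high}]$.*

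1. *On input $v\in\{0,1\}^d$ with $v_j=0$, it outputs $(v,\alpha)$.*
2. *On such an input and gradient $(g,0)$ with $g\in\{0,\pm1\}^d$, it returns $g$ with $g_j$ replaced by $\beta g_j$. Its parameters are unchanged.*
3. *A subset $Z\subseteq X\cup Y$, called the padding, has size $4P(d+3)$. The total size of the other tensors does not depend on $P$.*

*Proof.* Let $\rho=2^{-\mu}$. We use two chains of linear stages.

- The chain $E$ duplicates a scalar, halves the second copy $\mu$ times, and adds the first copy to the second. Thus $E(z)=(z,(1+\rho)z)$.
- The chain $D$ maps $(z_1,z_2)$ to $z_2-z_1$ and doubles the result $\mu$ times. Thus $D(E(z))=z$ and $D(z,z)=0$.

Let $E^\top$ and $D^\top$ be the chains of transposed matrices in reverse order. Their backward passes compute $E$ and $D$. The probe has seven parts, each acting as the identity on the coordinates not mentioned:

1. Apply $D^\top$ to coordinate $j$, producing a pair of zeros.
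2. Append a zero coordinate, and shift all coordinates by $1$.
3. Apply $E$ to the appended coordinate.
4. Apply $P$ ReLU stages to the whole vector.
5. Apply $D$ to the pair produced in part 3.
6. Shift every coordinate except the result of part 5 by $-1$.
7. Apply $E^\top$ to the pair produced in part 1.

Let $X$ consist of the output of part 3 and the outputs of the ReLUs. Part 3 produces $(1,1+\rho)$. This pair survives if all of $X$ is high. Otherwise it becomes $(1,1)$ at the first low tensor and stays so. Part 5 therefore yields $\alpha$. All other forward values are integers in $[0,8]$ or powers $2^{-i}$ with $i\le\mu$, so they are exact. All ReLU inputs are positive.

Let $Y$ consist of the gradients of all activations from the output of part 1 to the input of part 7, inclusive. The backward pass of part 7 produces $(g_j,(1+\rho)g_j)$. This pair survives if all of $Y$ is high, and otherwise becomes $(g_j,g_j)$. Part 1 therefore returns $\beta g_j$. The appended coordinates carry zero gradient. All other backward values are $0$ or $\pm2^{-i}$ with $0\le i\le\mu$, so they are exact.

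All gradients, and all inputs of linear stages, have magnitude at most 2. Inputs of shifts lie in $\{0,1,2\}$. So Lemma A.1 applies. Finally, let $Z$ consist of the $P$ ReLU outputs and their gradients, each of which has $2(d+3)$ elements. ∎

Distinct probes have disjoint sets $X$ and $Y$, so an assignment can set their bits independently.

**Choice of padding.** Suppose one probe has padding $Z$, and let $N_0=N-\mathrm{size}(Z)$, which is independent of its parameter $P$. Taking $P=N_0^{\lceil1/\varepsilon\rceil}$ gives $N_0<N^\varepsilon$. Therefore
$$Z\text{ all low}\ \Rightarrow\ \mathrm{ratio}(\pi)>1-N^{\varepsilon-1},\qquad Z\text{ all high}\ \Rightarrow\ \mathrm{ratio}(\pi)<N^{\varepsilon-1}.\tag{1}$$
This increases the length of a listed network polynomially. In a compressed network, $P$ is a repetition count with polynomially many bits.

### A.2 One Step: Proof of Theorem 3.5

**Lemma A.4.** *Let $G:\{0,1\}^k\to\{0,1\}$ be a circuit with $G(0)=0$, and let $P_1,\dots,P_k\ge0$. There is an instance with $T=1$, containing $k$ probes with these parameters, such that for every $\pi$,*
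$$\mathrm{acc}(\pi)=G(\alpha_1\beta_1,\dots,\alpha_k\beta_k).$$
*Its width is $O(k+|G|)$, its length is $O(k+|G|+\sum_iP_i)$, and it can be built in time polynomial in this length. The $i$-th padding has size $4P_i(2k+i+2)$.*

*Proof.* On input $0\in\mathbb R^k$, compose the following:

- A memory with initial content $m=0$.
- A table $m\mapsto(e,m)$ with $e=0\in\mathbb R^k$, which returns $g_e$ on gradient $(g_e,g_m)$.
- A probe on each coordinate of $e$ in turn. Together they append $\alpha=(\alpha_1,\dots,\alpha_k)$.
- A table with $F(e,m,\alpha)=G(m)$ and $J(e,m,\alpha)=(\alpha,0,0)$.

The initial output is $G(0)=0$, so the incoming gradient is $-1$. The last table returns $-\alpha$ on $e$ and zero elsewhere. The probes turn this into $-z$, where $z_i=\alpha_i\beta_i$. The memory content thus becomes $z$. The trained network outputs $G(z)$, and its accuracy is $1-(G(z)-1)^2=G(z)$. The size bounds follow from Lemmas A.2 and A.3. ∎

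*Proof of part 1.* Given a 3-CNF formula $\varphi$, apply Lemma A.4 to
$$G(z)=z_1\vee\bigl(z_2\wedge\varphi(z_3,\dots,z_k)\bigr).$$
Pad the first probe as in (1), and set the other $P_i$ to zero. Since $G(1,\dots,1)=1$, the promise holds.

If $\varphi$ is satisfiable, make the first padding low, and use the other probes to encode $z_2=1$ and a satisfying assignment. This gives the Yes case. If $\varphi$ is unsatisfiable, accuracy 1 forces $z_1=1$, so the first padding is entirely high. This gives the No case. ∎

*Proof of part 2.* We use the following theorem of Dinur et al. (2005), in the unweighted form stated by Guruswami and Lee (2015, Theorem 5). For fixed $h\ge3$ and $\lambda>0$, it is NP-hard to distinguish $h$-uniform hypergraphs having a vertex cover of relative size at most $(1+\lambda)/(h-1)$ from those in which every vertex cover has relative size at least $1-\lambda$.

Take $\lambda=\delta/4$, and choose $h$ with $(1+\lambda)/(h-1)\le\lambda$. Given a hypergraph with $k$ vertices and at least one edge, let $G(z)$ test whether $z$ is a vertex cover. Apply Lemma A.4. The instance is monotone because $G$ is, and $\mathrm{acc}(\pi_{\mathsf{hi}})=1$.

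Let $N_0$ count the elements outside all paddings, and take every $P_i=\lceil2N_0/\delta\rceil$. Then $N_0<\delta N/2$. The padding sizes differ by a factor less than 2, so any $\lambda k$ or fewer of them contain at most $\delta N/2$ elements.

If there is a small cover, make $X_i\cup Y_i$ high for its vertices and everything else low. The accuracy is 1, and fewer than $\delta N$ elements are high. If all covers are large, accuracy 1 forces all but at most $\lambda k$ paddings to be entirely high. Then fewer than $\delta N$ elements are low. ∎

### A.3 Training Simulates a Ring Machine

Fix $k$, and let $\Sigma=\{0,1\}^k$ and $\top=1^k$. A *ring machine* is a list of cells $1,\dots,\ell$. Cell $i$ has a rule $\Phi_i:\Sigma^3\to\Sigma^2$ and an initial content $m_i\in\Sigma$. A *guess* $\gamma\in\Sigma^\ell$ is fixed throughout a run. A message $q$, initially $0^k$, circulates through the cells. One *sweep* executes
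$$(q,m_i)\leftarrow\Phi_i(q,m_i,\gamma_i)\qquad\text{for }i=1,\dots,\ell.$$
The machine *accepts $\gamma$ in $T$ sweeps* if $q=\top$ at the end of one of the first $T$ sweeps.

**Lemma A.5.** *Fix $k$ and $\varepsilon\in(0,1/2)$. From a ring machine and $T\ge2$, one can build in polynomial time an instance of Problem 3.3 with $T$ steps and $\delta=N^{\varepsilon-1}$. It is a Yes instance if the machine accepts some guess in $T$ sweeps, and a No instance otherwise. Its width is bounded in terms of $k$ alone. A listed machine gives a listed network. A machine whose runs of identical cells have binary lengths gives a compressed network.*

*Proof.* Blocks communicate through vectors
$$(c,b,q,m,p)\in\{0,1\}\times\Sigma\times\Sigma\times\Sigma\times\{0,1\}.$$
The fields are a clock, the final message of the previous sweep, the current message, a cell content, and a bypass bit. Between blocks, the forward value always has the form $(0,0,q,0,p)$. The other fields are supplied by memories. All stored copies of $c$ and $b$ start at zero.

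- **Prefix.** On input $0\in\mathbb R$, apply a memory with content $c_0$, initially $0$. Next apply the table $c_0\mapsto(e,c_0)$ with $e=0$ and $J=(1,0)^\top$. Then apply a probe on $e$, padded as in (1), and call its bits $\alpha,\beta$. Finish with the table
$$F(e,c_0,\alpha)=(0,0,0,0,c_0\alpha),\qquad J^\top g=(g_c,0,0).$$

- **Block for cell $i$.** Apply $k$ probes with $P=0$ to the first coordinate of the field $m$. Their appended bits define $\gamma_i$. Next apply a memory with content $(c,b,0,m_i,0,0)$. Finish with a table on $u=(c,b,q,m,p,\gamma_i)$. Let $(q',m')=\Phi_i(q,m,\gamma_i)$, with $b$ in place of $q$ when $i=1$, and set
$$F(u)=(0,0,q',0,p),\qquad J(u)^\top g=\bigl(g_c,\ g_b,\ 0,\ (2c-1)g_c(m-m'),\ 0,\ 0\bigr).$$

- **Head.** Apply a memory with content $(c,b,0,0,0)$, and then a table on $u=(c,b,q,m,p)$. Let $b'=\top$ if $p=1$, and $b'=q$ otherwise. Set
$$F(u)=\begin{cases}1&\text{if }b=\top,\\2c&\text{otherwise,}\end{cases}\qquad J(u)^\top g=\bigl(g,\ (2c-1)g(b-b'),\ 0,\ 0,\ 0\bigr).$$

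In each formula for $J^\top g$, every coordinate is $0$ or $\pm1$ times a single coordinate of $g$. So the column condition of Lemma A.2 holds. The tables have at most $4k+2$ inputs, which bounds the width. Apart from the first cell, identical cells give identical blocks, which proves the claims about encodings.

Fix any assignment $\pi$. It determines $\alpha$, $\beta$, and $\gamma$. Call the stored contents *synchronized* if all copies of $c$ agree, all copies of $b$ agree, $c_0=\beta c$, and the fields displayed as zero are zero. The initial contents are synchronized.

**Claim 1.** *Suppose the contents are synchronized and $b\ne\top$. Then one training step updates the $m_i$ as in a sweep starting from message $b$, flips $c$, replaces $b$ by $b'$, and preserves synchronization. In this step $p=\alpha\beta c$.*

*Proof of Claim 1.* The prefix outputs $p=c_0\alpha=\alpha\beta c$. At each memory, the input and the content occupy disjoint fields, so their sum is Boolean. The forward pass therefore carries out the sweep and delivers its final message to the head.

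The output is $2c$, so the incoming gradient is $\sigma=2c-1$. Since $\sigma^2=1$, the head's table returns $(\sigma,b-b',0,0,0)$. Its memory changes $c$ to $c-\sigma=1-c$, and $b$ to $b'$.

Now proceed backward through the cells. The table of cell $i$ receives $g_c=\sigma$ and $g_b=b-b'$, and ignores the other fields. It returns
$$(\sigma,\ b-b',\ 0,\ m_i-m_i',\ 0,\ 0).$$
By Lemma A.1, the content of its memory becomes $(1-c,b',0,m_i',0,0)$. Its probes receive zero gradient on their appended bits and leave $g_c,g_b$ unchanged, so the induction continues. Finally, the prefix memory receives $\beta\sigma$, and its content becomes $\beta c-\beta\sigma=\beta(1-c)$. ∎

**Claim 2.** *We have $\mathrm{acc}(\pi)=1$ if $\alpha\beta=1$ or the machine accepts $\gamma$ in $T$ sweeps. Otherwise $\mathrm{acc}(\pi)=0$.*

*Proof of Claim 2.* Once $b=\top$, the output is 1, all gradients vanish, and nothing changes again. While $b\ne\top$, the output is 0 or 2, so the accuracy is 0.

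If $\alpha\beta=0$, then $p$ is always zero. By Claim 1, training follows the machine until it accepts. If $\alpha\beta=1$, then either $b=\top$ after the first step, or $p=1$ in the second step, which sets $b=\top$. ∎

Claim 2 gives the promise of Problem 3.3. If some guess is accepted, encode it with the cell probes and make the prefix padding low. By (1), this is a Yes instance. If no guess is accepted, accuracy 1 requires the prefix padding to be entirely high. By (1), this is a No instance. ∎

### A.4 Lower Bounds of Theorem 3.4

Fix a complete language $\Lambda$ for each of NP, PSPACE, and NEXP. For each there is a deterministic one-tape verifier, and numbers $L,S,H$ computable in binary from an input $\xi$ in polynomial time, with the following properties.

- For every witness $\omega\in\{0,1\}^L$, the verifier on $(\xi,\omega)$ stays within the first $S$ tape squares and halts within $H$ steps.
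- It accepts for some $\omega$ exactly when $\xi\in\Lambda$.
- For NP, all three numbers are polynomial. For PSPACE, $L=0$, $S$ is polynomial, and $H$ is exponential. For NEXP, all three are exponential.

We may assume that $S\ge3$, $H\ge1$, and the start state is not accepting.

Write each configuration as a separator $\#$ followed by $S$ symbols, with the state attached to the scanned symbol. Concatenate the configurations into $a_1a_2\cdots$, repeating the halting configuration forever. Put $K=S+2$ and $M=(S+1)(H+1)$. Each symbol is determined by three adjacent symbols one configuration earlier, so there is a fixed function $\Gamma$ with
$$a_{j+K}=\Gamma(a_j,a_{j+1},a_{j+2})\qquad(j\ge1).\tag{2}$$

As $\omega$ varies, $(a_1,\dots,a_K)$ ranges over a product $A_1\times\dots\times A_K$. Here $A_j=\{0,1\}$ at witness positions, and $A_j$ is a singleton elsewhere. This list of sets has polynomially many runs. If the verifier accepts, an accepting symbol occurs among $a_{K+1},\dots,a_M$. If it rejects, no accepting symbol ever occurs.

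A *delay cell* swaps its content with the message. A line of $R$ delay cells emits its initial contents, last cell first, in sweeps $1,\dots,R$. A message entering the line in sweep $t$ leaves it in sweep $t+R$. All messages and contents below have constantly many fields of constant size, so they fit into a fixed $\Sigma$. Rules are extended arbitrarily to unused codes.

**Guessing the tableau.** A message holds a mode, two symbols, and two bits called *valid* and *seen*. The machine has three parts.

- A line of $K$ delay cells emits the mode *load* once, *shift* $K-2$ times, and *check* once. Each of these messages has *valid* $=1$ and *seen* $=0$.
- Next come $M$ cells, numbered $1,\dots,M$. Cell $j$ reads its guess as a symbol $\tilde a_j$ through a fixed surjection.
  - On *load*, it stores $\tilde a_j$.
  - On *shift*, it swaps its content with the first symbol of the message.
  - On *check*, the message brings the contents $m_{j-2},m_{j-1}$ of the two preceding cells, and leaves with $m_{j-1},m_j$. If $j\le K$, the cell tests $\tilde a_j\in A_j$. If $j>K$, it tests $\tilde a_j=\Gamma(m_{j-2},m_{j-1},m_j)$. It clears *valid* if the test fails, and sets *seen* if $\tilde a_j$ is accepting.
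- A final cell emits $\top$ if the mode is *check* and both bits are 1. Otherwise it emits $0^k$.

After the shifts, $m_j=\tilde a_{j-K+2}$ for $j>K-2$. The test at $j>K$ is thus
$$\tilde a_j=\Gamma(\tilde a_{j-K},\tilde a_{j-K+1},\tilde a_{j-K+2}),$$
which is (2). Hence some guess is accepted in $T=K$ sweeps exactly when $\xi\in\Lambda$.

The machine has $K+M+1$ cells, in polynomially many runs. For NP, both its length and $T$ are polynomial. For PSPACE, $T$ is polynomial. For NEXP, both have polynomially many bits. Lemma A.5 now gives three of the four lower bounds.

**Generating the tableau.** The remaining case is PSPACE-hardness for listed networks with binary $T$. Here $L=0$, so $a_1,\dots,a_K$ are known. Encode symbols by elements of $\Sigma\setminus\{\top\}$, with $\#$ encoded by $0^k$. The initial message is then $a_K=\#$.

Use a line of $K-3$ delay cells that first emits $a_3,\dots,a_{K-1}$, followed by one cell initially holding $(a_1,a_2)$. When this last cell holds $(s,s')$ and receives $s''$, it stores $(s',s'')$ and emits $\Gamma(s,s',s'')$. If that symbol is accepting, it emits $\top$ instead.

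Until acceptance, the last cell receives $a_{t+2}$ and emits $a_{t+K}$ in sweep $t$. For $t\le K-2$, this follows from the initial contents and the initial message. For later sweeps it follows by induction, because the symbol $a_{t+K}$ emitted in sweep $t$ returns in sweep $t+K-2$.

So the machine accepts in $T=M$ sweeps exactly when $\xi\in\Lambda$. It has polynomially many cells, and Lemma A.5 gives the last lower bound. Only finitely many alphabets are used here and in Appendix B, so one constant $w_0$ bounds all the widths. ∎

## Appendix B. Algorithm: Deferred Proofs

**Traces.** A *trace* at position $i\in\{1,\dots,n+2\}$ specifies the precisions of $v_i$ and $dv_i$, their rounded values in each training step, and the rounded values of $v_i$ on the test pairs. It has $O(w(T+T'))$ bits. A trace at position 1 is *initial* if its forward values are the rounded inputs. A trace at position $n+2$ is *final* if its backward values are all 1. A final trace records the test losses, so it determines an accuracy.

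Suppose we are given traces at $i$ and $i+1$, and precisions for $\theta_i$ and $d\theta_i$ if these exist. The recorded values of $v_i$ and $dv_{i+1}$ determine all successive master copies of $\theta_i$. We call these data *compatible* if, with those parameters, every recorded value of $v_{i+1}$ and $dv_i$ is the correctly rounded result of operator $i$. Compatibility can be checked in time polynomial in $|I|$ and $T$.

**Lemma B.1.** *The compatible sequences from an initial trace to a final trace are exactly the records of actual runs, under the assignments they specify.*

*Proof.* An actual run is compatible by definition. Conversely, suppose the master copies computed from a compatible sequence are correct before step $t$, as they are for $t=1$. Induction from position 1 shows that the forward values in step $t$ are correct. Induction from position $n+2$ then shows that the backward values are correct. Hence the master copies are correct after step $t$. After step $T$, one more forward induction handles the test values. ∎

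*Proof of Theorem 4.1.* Process the positions from left to right. For each trace, store the largest number of low elements in a compatible sequence from an initial trace to it, together with a choice attaining that number. Each position requires $2^{O(w(T+T'))}$ compatibility checks. Among the final traces whose stored number is at least $rN$, select one of highest accuracy and follow the stored choices backward. By Lemma B.1, the resulting assignment is optimal. ∎

*Upper bounds of Theorem 3.4.*

- **Listed, unary.** Guess $\pi$ and simulate training in polynomial time.
- **Listed, binary.** Enumerate the assignments and simulate each one, storing only the current tensors and a step counter. This uses polynomial space.
- **Compressed, unary.** Guess a compatible sequence one position at a time. Store two traces, the position, and the number of low elements so far. This uses polynomial space, and NPSPACE = PSPACE by Savitch's theorem.
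- **Compressed, binary.** Expand the network, guess $\pi$, and simulate training in exponential time. ∎

*Proof of Theorem 4.2.* By the sparsification lemma (Impagliazzo et al., 2001), ETH implies that 3-SAT with $\nu$ variables and $\kappa$ clauses has no $2^{o(\nu+\kappa)}$-time algorithm. Let $\varphi$ be such a formula, with $\nu\ge2$.

For part 1, apply Lemma A.4 to $G(z)=z_1\wedge\varphi(z_2,\dots,z_{\nu+1})$, with all $P_i=0$. Take $r=0$ and $a=1$. The answer is yes exactly when $\varphi$ is satisfiable, and $n+w=O(\nu+\kappa)$.

For part 2, build a ring machine from the following parts.

- Start with $\nu$ delay cells marked *empty*. An empty cell stores the incoming message as usual, but emits the first bit of its guess, encoded differently from the empty mark. In sweeps $1,\dots,\nu$, this line emits arbitrary guessed bits $z_1,\dots,z_\nu$.
- The next cell turns $z_t$ into the message $(z_t,\emptyset,1)$.
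- For each clause, add $\nu$ delay cells acting only on the second field. Initialize them so that in sweep $t$ they emit the set of values of variable $t$ that satisfy the clause. Follow them by a cell that remembers whether the first field has ever belonged to the second, including in the current sweep. If it has not, the cell clears the third field.
- The last cell emits $\top$ if the third field is 1, and $0^k$ otherwise.

This machine has $O(\nu(\kappa+1))$ cells over a fixed alphabet. It accepts in $\nu$ sweeps exactly when $z$ satisfies $\varphi$. Lemma A.5 with $\varepsilon=1/3$ gives a listed instance of polynomial size, with width at most $w_0$ and $T=\nu$. An algorithm running in time $2^{o(T)}\mathrm{poly}(|I|)$ would therefore contradict ETH. ∎
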